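# Distribution to Distribution Regression from Training Samples of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for nonparametric distribution to distribution regression require the number $n$ of points in each training sample to grow. We show that $n$ can stay fixed once the measure generating the inputs is randomly perturbed. Take a regular $d$-dimensional measure on smooth densities in $k$ variables that are bounded below, and add a multiscale Gaussian perturbation of arbitrarily small Lipschitz norm. Almost surely, if $nk>d$, a kernel smoother learns every $\beta$-Hölder map into a Sobolev ellipsoid, at a rate polynomial in the number of training pairs and the size of the query sample.

If the unperturbed densities also span a finite-dimensional space, we locate the threshold for identification. Given the input measure, the map is identified when $nk+2\beta>d$. It is not identified when $nk+2\beta<d$, for any fixed output sample size. In the same setting, with $k\ge d+2\beta$, one output point, sufficiently smooth outputs and a large query sample, $n=1$ attains the minimax rate of every fixed $n$, up to logarithms. For an arbitrary doubling measure on Lipschitz densities bounded below, $4\lfloor d/k\rfloor+4$ points give a polynomial rate after the same perturbation.

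## 1. Introduction

In ordinary regression each covariate is observed exactly. In *distribution to distribution regression* (Oliva et al., 2013), covariate and response are densities, and each is seen only through a sample. The data are $M$ pairs of samples, with $n$ input points and $m$ output points in each pair. Given $n_0$ points from a new input density, one predicts its output density.

Oliva et al. asked how these sizes govern the risk. For a $\beta$-Hölder map, Lipschitz inputs on $[0,1]^k$, and an input measure of doubling dimension $d$, their bound is a power of
$$M^{-\beta/(\beta+d)}+n^{-\beta/((k+2)(\beta+d+1))}.$$
The second term is the cost of estimating every training density. The query sample must certainly grow. Whether the training samples must grow is less clear, and it decides whether one can learn by surveying many populations with a few individuals from each.

In the worst case they must. If the input densities span a finite-dimensional space, then samples of fixed size reveal only finitely many integrals of a scalar response. We show that this obstruction is unstable. Under a small random perturbation of the input measure, it is replaced by a finite critical sample size.

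We prove four results. Each holds for almost every perturbation, and the first three assume that balls of radius $u$ have mass of order $u^d$.

1. For smooth unperturbed densities and $nk>d$, an explicit smoother converges at a polynomial rate with $n$ fixed and $m=1$ (Theorem 5). It does not know the input measure. When $d<k$, **one input point and one output point per population** suffice to learn a nonlinear map between densities.
2. If the unperturbed densities also have finite linear rank, this rate is minimax up to logarithms when $k\ge d+2\beta$, $m=1$, the outputs are smooth enough and $n_0$ is large (Theorem 6).
3. For smooth densities of finite rank, the threshold for identification is $n=(d-2\beta)/k$, for every fixed $m$ (Theorem 7). A larger sample dimension $k$ therefore *lowers* the required sample size.
4. For any doubling measure on Lipschitz densities bounded below, $4\lfloor d/k\rfloor+4$ points give a polynomial rate. Under a more slowly varying perturbation, two points do (Theorem 8).

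## 2. Model

Let $p_0,\dots,p_M$ be densities on $[0,1]^k$ drawn independently from a measure $\mathcal P$. An unknown map $f$ sends them to densities on $[0,1]^l$. Given the $p_i$, we observe independent points
$$X_{i1},\dots,X_{in}\sim p_i,\qquad Y_{i1},\dots,Y_{im}\sim f(p_i)\qquad(1\le i\le M),$$
and a query sample $\mathcal X_0$ of $n_0$ points from $p_0$. The sizes $n$ and $m$ are fixed. The risk of an estimator $\hat q$ is
$$\mathcal R(\hat q,f)=\big(\mathbb E\|\hat q-f(p_0)\|_2^2\big)^{1/2}.$$

**The base measure.** Let $D$ be the $L_1$ distance and $\mathcal B(\theta,u)$ its balls. Let $\mu$ be a probability measure whose support $\Theta$ is a compact set of densities, with a common Lipschitz constant and a common positive lower bound. We assume throughout that $\mu$ is doubling with dimension $d>0$:
$$\mu(\mathcal B(\theta,u))\le C\epsilon^{-d}\mu(\mathcal B(\theta,\epsilon u))\qquad(\theta\in\Theta,\ u>0,\ 0<\epsilon<1).$$

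**The perturbation.** Let $\{e_\omega\}$ be the tensor cosine basis of $L_2([0,1]^k)$. Put $h_j=2^{-j}$ and $\Omega_j=\{\omega:2^{j-1}\le|\omega|_\infty<2^j\}$. Fix a maximal $h_j$-separated set $\mathcal N_j\subset\Theta$, and regard different levels $j$ as disjoint index sets.

For $c\in\mathcal N_j$, let $\psi_c(\theta)$ be proportional to $(2-D(\theta,c)/h_j)_+$, normalized at each $\theta$ so that $\sum_{c\in\mathcal N_j}\psi_c(\theta)^2=1$. By doubling, $|\mathcal N_j|\le Ch_j^{-d}$, the supports have bounded overlap, and each $\psi_c$ is $C/h_j$-Lipschitz. Draw independent standard Gaussian vectors $\xi_c\in\mathbb R^{\Omega_j}$ and set
$$u_j(\theta)=\sum_{c\in\mathcal N_j}\psi_c(\theta)\xi_c,\qquad p_\theta=\theta+\sum_{j\ge J}\lambda_j\sum_{\omega\in\Omega_j}u_{j,\omega}(\theta)e_\omega,\qquad \lambda_j=\frac{h_j}{j^2|\Omega_j|^{1/2}}.\tag{1}$$
The input measure $\mathcal P$ is the law of $p_\theta$ for $\theta\sim\mu$.

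Level $j$ has height about $h_j$ and varies on scale $h_j$ in both $\theta$ and $x$. Thus (1) adds the usual multiscale random Lipschitz function of $(\theta,x)$. Each $u_j(\theta)$ is standard Gaussian, and each of its coordinates has covariance $\Gamma_j(\theta,\theta')=\sum_c\psi_c(\theta)\psi_c(\theta')$, where
$$0\le\Gamma_j\le I_{\{D\le4h_j\}},\qquad 1-\Gamma_j\le C(D/h_j)^2.\tag{2}$$

The $\xi_c$ are drawn once, and the risk is conditional on them. We say that a statement holds *for almost every perturbation* if, with probability one, it holds for all sufficiently large $J$. The map $f$ may be chosen after the perturbation.

## 3. Related Work

Póczos et al. (2013) and Oliva et al. (2013) analyze smoothers built on estimates of the individual densities. Later theory uses kernel embeddings (Szabó et al., 2016; Meunier et al., 2022; Bachoc et al., 2023). These rates all require growing training samples. Wang et al. (2026) report experiments in which larger test samples help much more than larger training samples. For *linear* functional regression, a few observations per curve are known to suffice (Yao et al., 2005). We know of no earlier rate for a full Hölder class with training samples of fixed size.

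Finite mixtures can be identified from groups of bounded size (Allman et al., 2009; Vandermeulen & Scott, 2019). Bhaskara et al. (2014) show that tensor products of randomly perturbed vectors are robustly independent. That is the closest finite-dimensional precedent, and like them we follow the smoothed analysis of Spielman & Teng (2004).

For continuous latent variables, the relevant property is *completeness*, which is usually assumed (Newey & Powell, 2003; Hu & Schennach, 2008). It is generic in senses different from ours (Chen et al., 2014; Andrews, 2017). Theorem 7 determines when completeness over a Hölder class holds in model (1), and the answer differs by $2\beta$ from the dimension count $nk\ge d$.

Several of our tools come from elsewhere. The product weights resemble retrieval in higher-order associative memories (Krotov & Hopfield, 2016). The effect of smoothness on random measurements parallels Hinrichs et al. (2021). Obtaining bounded solutions from an $L_1$ lower bound is the idea behind Kashin representations (Lyubarskii & Vershynin, 2010). Section 5.6 uses a repeated measurement as an instrument, a standard device for errors in variables.

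## 4. Estimator of the Output Density

A few points cannot tell us whether $p_i$ is close to $p_0$. They can, however, give a weight whose *expectation* is concentrated on nearby densities. We build this weight from the high frequencies of the query density.

Fix a level $j\ge J$ and write $h=h_j$. Choose $n$ disjoint blocks in $\Omega_j$, each of size $K=\lfloor|\Omega_j|/n\rfloor\asymp h^{-k}$. A superscript $t$ on a density or a Gaussian vector denotes its projection on block $t$.

Split $\mathcal X_0$ into $n$ parts of size $\lfloor n_0/n\rfloor$. Let $\hat p_0^{\,t}$ be the orthogonal series estimate of $p_0^t$ from part $t$. Let $\{\varphi_\alpha\}$ be the cosine basis on $[0,1]^l$, and write $a_\alpha(q)=\langle q,\varphi_\alpha\rangle$. The estimator is
$$W_i=\prod_{t=1}^n\hat p_0^{\,t}(X_{it}),\qquad \hat a_\alpha=\frac{\sum_iW_i\varphi_\alpha(Y_{i1})}{\sum_iW_i},\qquad \hat q=\sum_{\alpha\in\mathcal A_T}\hat a_\alpha\varphi_\alpha.\tag{3}$$
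We clip $\hat a_\alpha$ to $[-2^{l/2},2^{l/2}]$, and set it to zero if the denominator vanishes. The index set $\mathcal A_T$ is defined below.

Put $\nu=\lambda_j^2K\asymp h^2j^{-4}$. Given $p_i=p_\theta$ and $p_0=p_{\theta'}$, the mean of $W_i/\nu^n$ is
$$\mathcal K(\theta,\theta')=\nu^{-n}\prod_{t=1}^n\langle p_\theta^t,p_{\theta'}^t\rangle .$$

## 5. $L_2$ Risk Analysis

### 5.1. Assumptions

Assumption $\mathfrak A_1$ is always in force. It consists of the Hölder and ellipsoid conditions of Oliva et al. The others are used only where stated.

- ($\mathfrak A_1$) *Class of maps.* Fix $0<\beta\le1$ and positive $L,\bar A,\sigma_1,\dots,\sigma_l$, and let $\kappa_\alpha^2=\sum_i\alpha_i^{2\sigma_i}$. The class $\mathcal M$ consists of the maps on the support of $\mathcal P$ with
$$\sup_\alpha|a_\alpha(f(p))-a_\alpha(f(p'))|\le LD(p,p')^\beta,\qquad\sum_\alpha\kappa_\alpha^2a_\alpha(f(p))^2\le\bar A.$$
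- ($\mathfrak A_2$) *Regular base.* $\mu(\mathcal B(\theta,u))\asymp u^d$ uniformly over $\theta\in\Theta$ and $u\le1$.
- ($\mathfrak A_3$) *Smooth base.* $\sup_{\theta\in\Theta}|\langle\theta,e_\omega\rangle|=O(|\omega|^{-A})$ for every $A$.
- ($\mathfrak A_4$) *Finite rank.* $\Theta$ spans a finite-dimensional space.

For example, $\mathfrak A_2$–$\mathfrak A_4$ hold for $\theta=1+\sum_{i\le d}z_ie_{\omega_i}$, with distinct nonzero $\omega_i$ and $z$ uniform on a small cube.

Let $\varsigma=\sum_i1/\sigma_i$ and $\mathcal A_T=\{\alpha:\kappa_\alpha\le T\}$, so that $|\mathcal A_T|\asymp T^\varsigma$. If every coefficient is estimated with mean squared error at most $R^2$, Parseval's identity gives
$$\mathcal R(\hat q,f)^2\le CT^\varsigma R^2+\bar AT^{-2}.\tag{4}$$
Constants never depend on $f$, $M$, $n_0$ or $j$.

### 5.2. Lemmas

The following lemmas hold for almost every perturbation. They are proved in the Appendix.

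**Lemma 1.** At every level $j\ge J$, all coordinates satisfy $|\xi_{c,\omega}|\le j$, and for every block $t$,
$$\big|\langle\xi_c^t,\xi_{c'}^t\rangle/K-I_{\{c=c'\}}\big|\le jK^{-1/2}.\tag{5}$$
The function $(\theta,x)\mapsto p_\theta(x)-\theta(x)$ has supremum and Lipschitz constant at most $CJ^{-1/2}$.

Hence the $p_\theta$ are uniformly Lipschitz densities bounded below, and $\theta\mapsto p_\theta$ is bi-Lipschitz. In particular $\mathcal P$ is doubling with dimension $d$, and Hölder continuity in $\theta$ is equivalent to Hölder continuity in $p_\theta$.

**Lemma 2.** Assume $\mathfrak A_2$, $\mathfrak A_3$ and $nk>d$. Put $b=\min\{\beta,k/2,(nk-d)/2\}$. Then $\mathcal K=\mathcal K_0+\mathcal K_1$, where
$$|\mathcal K_0|\le2I_{\{D\le4h\}},\qquad\inf_{\theta'}\int\mathcal K_0(\theta,\theta')\,d\mu(\theta)\ge h^d/C,\qquad\|\mathcal K_1\|_{L_2(\mu)\to L_2(\mu)}\le j^Ch^{d+b}.$$

**Lemma 3.** Assume $\mathfrak A_2$, $\mathfrak A_3$ and $nk+2\beta>d$. If $g$ is $\beta$-Hölder on $\Theta$ and $\int g(\theta)p_\theta^{\otimes n}d\mu=0$, then $g=0$.

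**Lemma 4.** Assume $\mathfrak A_2$, $\mathfrak A_4$ and $nk+2\beta<d$. There is a $\beta$-Hölder function $g\ne0$ with $\int g(\theta)^tp_\theta^{\otimes n}d\mu=0$ for every odd $t\le m$.

### 5.3. Upper Bound

**Theorem 5.** Assume $\mathfrak A_2$, $\mathfrak A_3$ and $nk>d$, and let $b$ be as in Lemma 2. Put
$$M_*=\min\{M,n_0^{2/(k+2)}\},\qquad h\asymp M_*^{-1/(2b+2d+2n)},\qquad T=h^{-2b/(2+\varsigma)}.$$
For almost every perturbation and all large $M_*$, estimator (3) satisfies
$$\sup_{f\in\mathcal M}\mathcal R(\hat q,f)\le(\log M_*)^C\,M_*^{-\frac{b}{(2+\varsigma)(b+d+n)}}.$$

*Proof.* Fix $\alpha$, and write $g(\theta)=a_\alpha(f(p_\theta))$ and $p_i=p_{\theta_i}$. Before clipping, $\hat a_\alpha-g(\theta_0)=S_1/S_0$, where
$$S_0=\frac1{M\nu^n}\sum_iW_i,\qquad S_1=\frac1{M\nu^n}\sum_iW_i\big(\varphi_\alpha(Y_{i1})-g(\theta_0)\big).$$
Let $S$ denote either sum, and condition on $\theta_0$.

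*Training noise.* The choice of $h$ gives $n_0\ge h^{-(2b+2d+2+k)}/C\ge K/\nu$. By (5) and $\mathfrak A_3$, $\|p_\theta^t\|_2^2\le C\nu$ for all $\theta$. Therefore
$$\mathbb E\|\hat p_0^{\,t}\|_2^2\le C\nu+CK/n_0\le C\nu.$$
The input densities are bounded, so $\mathbb E[W_i^2\mid\mathcal X_0]\le C\prod_t\|\hat p_0^{\,t}\|_2^2$. The factors are independent, and hence $\mathbb E\operatorname{Var}(S\mid\mathcal X_0)\le C/(M\nu^n)$.

*Query noise.* For a bounded function $v$,
$$\mathbb E[S\mid\mathcal X_0]=\int v(\theta)\prod_t\frac{\langle\hat p_0^{\,t},p_\theta\rangle}{\nu}\,d\mu(\theta).$$
For each $\theta$ the factors are independent, with bounded means and with variances at most $C/(n_0\nu)\le C$. By Minkowski's inequality, the integral has variance at most $C/(n_0\nu)$.

*Bias.* Define
$$s_0=\int\mathcal K_0(\theta,\theta_0)\,d\mu,\qquad s_1=\int\mathcal K_0(\theta,\theta_0)\big(g(\theta)-g(\theta_0)\big)d\mu.$$
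Lemma 2 gives $s_0\ge h^d/C$ and $|s_1|\le Ch^{d+\beta}$. As functions of $\theta_0$, the differences $\mathbb ES_0-s_0$ and $\mathbb ES_1-s_1$ are $\mathcal K_11$ and $\mathcal K_1g-g\,\mathcal K_11$. Both have $L_2(\mu)$ norm at most $j^Ch^{d+b}$.

*The ratio.* If $|S_0-s_0|\le s_0/2$ we bound the ratio directly, and otherwise we use the clipping. In both cases,
$$|\hat a_\alpha-g(\theta_0)|\le Ch^\beta+Ch^{-d}\big(|S_0-s_0|+|S_1-s_1|\big).$$
Averaging over $\theta_0$, the root mean squared error is at most
$$j^C\big(h^b+h^{-d-n}M^{-1/2}+h^{-d-1}n_0^{-1/2}\big)\le j^Ch^b.$$
Now apply (4). ∎

### 5.4. Lower Bound

**Theorem 6.** Assume $\mathfrak A_2$, $\mathfrak A_4$, $m=1$ and $\varsigma\le2$. For almost every perturbation, every fixed $n$ and all $M,n_0$,
$$\inf_{\hat q}\sup_{f\in\mathcal M}\mathcal R(\hat q,f)\ge C^{-1}M^{-\frac{\beta}{(2+\varsigma)(\beta+d+1)}},$$
even if the estimator knows $\mathcal P$ and $p_0$. If also $\mathfrak A_3$ holds, $k\ge d+2\beta$ and $n_0\ge M^{1+k/2}$, then (3) attains this rate up to logarithms using one input point per sample.

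*Proof.* The last claim is Theorem 5 with $n=1$ and $b=\beta$.

For the lower bound, take $N\asymp\epsilon^{-d}$ disjoint balls $\mathcal B(c,\epsilon)$. By $\mathfrak A_2$, each contains two disjoint balls of radius $\epsilon/C$. A weighted difference of tent functions on these gives a $C/\epsilon$-Lipschitz function $\eta_c$ with
$$|\eta_c|\le1,\qquad\int\eta_c\,d\mu=0,\qquad\int\eta_c^2\,d\mu\ge\epsilon^d/C.$$
Put $T=\epsilon^{-2\beta/(2+\varsigma)}$. For signs $s_{c\alpha}$, let
$$f_s(p_\theta)=1+\delta\epsilon^\beta\sum_c\sum_{\alpha\in\mathcal A_T\setminus\{0\}}s_{c\alpha}\eta_c(\theta)\varphi_\alpha.$$
We have $\epsilon^{2\beta}T^{2+\varsigma}=1$, and $\epsilon^\beta T^\varsigma\le1$ because $\varsigma\le2$. So for a small constant $\delta$, each $f_s$ lies in $\mathcal M$ and its values are at least $1/2$.

Since $\eta_c$ has mean zero, flipping one sign changes the density of a training pair by
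$$\pm2\delta\epsilon^\beta\varphi_\alpha(y)\int\eta_c(\theta)\big(p_\theta^{\otimes n}-p_c^{\otimes n}\big)d\mu.$$
By $\mathfrak A_4$ and Lemma 1, $\|p_\theta-p_c\|_\infty\le CD(\theta,c)$. The change is therefore $O(\epsilon^{\beta+d+1})$ uniformly. The joint densities are bounded below, so the Kullback–Leibler divergence between neighboring data laws is at most $CM\epsilon^{2\beta+2d+2}$.

Choose $\epsilon\asymp M^{-1/(2\beta+2d+2)}$ to make this at most $1/2$. The functions $\eta_c\varphi_\alpha$ are orthogonal, so Assouad's lemma (Tsybakov, 2008) bounds the squared risk below by a multiple of $NT^\varsigma\epsilon^{2\beta+d}\asymp\epsilon^{4\beta/(2+\varsigma)}$. ∎

### 5.5. The Critical Sample Size

**Theorem 7.** Assume $\mathfrak A_2$ and fix $n,m\ge1$. For almost every perturbation:

(a) If $\mathfrak A_3$ holds and $nk+2\beta>d$, distinct maps in $\mathcal M$ give distinct laws to a training pair.

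(b) If $\mathfrak A_4$ holds and $nk+2\beta<d$, two distinct maps in $\mathcal M$ give the same law to all the data. The minimax risk is then bounded away from zero uniformly in $M$ and $n_0$, even when $\mathcal P$ is known.

*Proof.* (a) The law of a training pair determines $\int a_\alpha(f(p_\theta))p_\theta^{\otimes n}d\mu$ for each $\alpha$. Apply Lemma 3 to the difference between the coefficients of two maps.

(b) Take $g$ from Lemma 4, a nonconstant basis function $\varphi$, and $f_\pm(p_\theta)=1\pm\delta g(\theta)\varphi$. Both maps lie in $\mathcal M$ for small $\delta$. A training pair has density
$$\int p_\theta^{\otimes n}\otimes\big(1\pm\delta g(\theta)\varphi\big)^{\otimes m}d\mu.$$
Only the terms with odd powers of $g$ depend on the sign, and they vanish. Every estimator thus has risk at least $\delta\|g\|_{L_2(\mu)}>0$ under one of the two maps. ∎

### 5.6. General Doubling Measures

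We now drop $\mathfrak A_2$–$\mathfrak A_4$. High frequencies of the base may then mislead the weights in (3), so we fit the coefficients of a polynomial instead.

We also consider a *slow perturbation*. It is (1) with
$$u_j(\theta)=\sum_{c\in\mathcal N_{\lceil\zeta j\rceil}}\psi_c(\theta)^2\xi_{j,c},\qquad\zeta=\min\{1,k/(4d)\},$$
where the $\xi_{j,c}\in\mathbb R^{\Omega_j}$ are independent standard Gaussian vectors. Lemma 1 and its proof apply unchanged.

**Theorem 8.** Let $\mu$ be any base measure as in Section 2. Suppose that either (a) the perturbation is (1) and $n\ge4\lfloor d/k\rfloor+4$, or (b) the perturbation is slow and $n\ge2$. There are an exponent $\eta=\eta(d,k,\beta,\varsigma)>0$ and an estimator, using neither $\mu$ nor the $\xi$'s, such that for almost every perturbation
$$\sup_{f\in\mathcal M}\mathcal R(\hat q,f)=O\big(\min\{M,n_0\}^{-\eta}\big).$$

*Proof.* Put $r=\lfloor d/k\rfloor+1$. Divide $\Omega_j$ into $s$ blocks of size $K$, where $s=2r$ in case (a) and $s=1$ in case (b). Let $\Phi(x_1,\dots,x_s)$ be the vector of products $\prod_te_{\omega_t}(x_t)$ with $\omega_t$ in block $t$. Then $|\Phi|^2\le Ch^{-sk}$, and its mean under $p_\theta^{\otimes s}$ is $z(\theta)=\bigotimes_tp_\theta^t$. Fix $\alpha$ and let $g(\theta)=a_\alpha(f(p_\theta))$.

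*Approximation in case (a).* Set $\ell_{t,c}(\theta)=\langle\xi_c^t,p_\theta^t\rangle/(\lambda_jK)$. Since $\theta$ is Lipschitz, $\|\theta^t\|_2\le Ch$. Its contribution to $\ell_{t,c}$ is therefore a centered Gaussian with standard deviation at most $Cj^2K^{-1/2}$.

Take a union bound over $c$, $t$ and an $h^A$-net of $\Theta$, with $A$ large enough that the error between net points is negligible. Together with (5), this shows that almost surely, for large $j$,
$$\sup_{\theta,t,c}|\ell_{t,c}(\theta)-\psi_c(\theta)|\le\epsilon:=j^Ch^{k/2}.$$
Sum over the $O(h^{-d})$ tuples for which $\psi_{c_1}\cdots\psi_{c_r}\not\equiv0$, and define
$$F(\theta)=\sum_{c_1,\dots,c_r}g(c_1)\prod_{i=1}^r\ell_{2i-1,c_i}(\theta)\,\ell_{2i,c_i}(\theta).$$
At a given $\theta$, only $O(1)$ tuples have some $\psi_{c_i}(\theta)\ne0$. Because $\sum_c\psi_c^2=1$, they contribute $g(\theta)+O(h^\beta+\epsilon)$. The remaining tuples contribute $O(h^{-d}\epsilon^{2r})=O(j^Ch^{rk-d})$.

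*Approximation in case (b).* The same argument gives $\ell_{1,c}=\psi_c^2+O(\epsilon)$. Thus $F=\sum_cg(c)\ell_{1,c}$ equals $g+O(h^{\zeta\beta}+\epsilon h^{-\zeta d})$.

In both cases $\|F-g\|_\infty\le Ch^{b'}$ for some $b'=b'(d,k,\beta)>0$. Also $F=\langle w,z\rangle$ with $|w|\le Ch^{-d}(j^2/h)^s\le\Lambda:=h^{-d-s-1}$.

*Estimation.* Evaluate $\Phi$ on two disjoint $s$-tuples from training sample $i$, obtaining $\Phi_i$ and $\Phi_i'$. Let $\hat w$ minimize, over $|w|\le\Lambda$,
$$\frac1M\sum_i\Big(\langle w,\Phi_i\rangle\langle w,\Phi_i'\rangle-2\varphi_\alpha(Y_{i1})\langle w,\Phi_i\rangle\Big).$$
This criterion has mean $\|\langle w,z\rangle-g\|_{L_2(\mu)}^2-\|g\|_{L_2(\mu)}^2$. Bounding the sample averages in Frobenius and Euclidean norm shows that its expected uniform deviation is at most $C\Lambda^2h^{-sk}M^{-1/2}$.

Predict $\langle\hat w,\hat z\rangle$, where $\hat z$ averages $\Phi$ over disjoint $s$-tuples in $\mathcal X_0$. The mean squared error is at most
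$$Ch^{2b'}+C\Lambda^2h^{-sk}\big(M^{-1/2}+n_0^{-1}\big).$$
Take $1/h$ to be a sufficiently small power of $\min\{M,n_0\}$, and optimize $T$ in (4). ∎

## 6. Discussion and Conclusion

Learning a map between densities does not require learning the training densities. For the randomly perturbed input measures studied here, a fixed number of points from each population is enough. For regular, smooth bases of finite rank, identification changes at $n=(d-2\beta)/k$, and a simple smoother converges polynomially once $n>d/k$.

The results have several limits. The threshold belongs to model (1), and Theorem 8(b) shows that another perturbation can lower it. The rates are asymptotic, since they begin only when the data resolve frequency $2^J$. We have not settled the case $nk+2\beta=d$, the optimal rate when $k<d+2\beta$, or estimation with unknown $\mathcal P$ when $d-2\beta<nk\le d$.

## Appendix

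### A.1. Proof of Lemma 1

Each level involves $2^{O(j)}$ coordinates and inner products. Gaussian and subexponential tail bounds, a union bound and Borel–Cantelli give the coordinate bound and (5).

Apply the same argument on a grid of mesh $h_j/C$, and use Bernstein's derivative inequality for trigonometric polynomials. For large $j$, each function $|\Omega_j|^{-1/2}\sum_\omega\xi_{c,\omega}e_\omega$ is then bounded by $C\sqrt j$ and is $C\sqrt j/h_j$-Lipschitz. By bounded overlap, level $j$ of (1) has supremum and joint Lipschitz constant $O(j^{-3/2})$. Sum over $j\ge J$. ∎

### A.2. Proof of Lemma 2

Write $u=u_j$ and $\Gamma=\Gamma_j$. Define positive semidefinite kernels
$$B_0=1,\qquad B_t(\theta,\theta')=B_{t-1}(\theta,\theta')\,\langle u^t(\theta),u^t(\theta')\rangle/K.$$
Products of kernels are pointwise, and $\|\cdot\|$ is the operator norm on $L_2(\mu)$. By (5), $B_t=\Gamma^t+o(1)$ uniformly. By $\mathfrak A_3$,
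$$\sup|\mathcal K-B_n|=O(h^A)\quad\text{for every }A.\tag{6}$$

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $Z_1,\dots,Z_K$ be i.i.d. positive semidefinite matrices of dimension $N$ and norm at most $U$. With probability at least $1-2Ne^{-s}$, their average is within
$$C\big(Us/K+\sqrt{U\|\mathbb EZ_1\|s/K}\big)$$
of its mean.

Condition on the event that all coordinates at level $j$ are bounded by $j$. They remain independent and centered, with a common variance $\tau\to1$. Given the earlier blocks, $B_t$ is the average of the $K$ independent kernels $u_\omega(\theta)B_{t-1}(\theta,\theta')u_\omega(\theta')$.

These kernels have norm at most $Cj^2\|B_{t-1}\|$. Their ranges lie in the span of the products $\psi_{c_1}\cdots\psi_{c_t}$, which has dimension $O(h^{-d})$. Their mean is $\tau\Gamma B_{t-1}$, whose norm is at most $j^Ch^d$ by (2), $\mathfrak A_2$ and Schur's test. Hence, outside an event of probability $2^{-j}$,
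$$\|B_t-\tau\Gamma B_{t-1}\|\le j^C\big(x_t+\sqrt{x_th^d}\big),\qquad x_t=\|B_{t-1}\|/K.$$
Induction gives $\|B_t\|\le j^C(K^{-t}+h^d)$, and so $x_n\le j^Ch^{d+2b}$.

Take $\mathcal K_0=\tau\Gamma B_{n-1}$. The bound on $\mathcal K_1$ follows from (6) and Borel–Cantelli. The kernel $\mathcal K_0$ is supported on $\{D\le4h\}$ and equals $\Gamma^n+o(1)$ there. Since $\Gamma\ge1/2$ on $\{D\le h/C\}$, the other two claims follow from $\mathfrak A_2$. ∎

### A.3. Proof of Lemma 3

Let $v$ be the indicator of a ball from a fixed countable base of $\Theta$, and put
$$Z(\theta)=\int(B_n-\Gamma^n)(\theta,\theta')\,v(\theta')\,d\mu(\theta').$$
Here the Gaussians are unconditioned, so $\mathbb EB_n=\Gamma^n$. Abbreviate $\Gamma_{12}=\Gamma(\theta_1,\theta_2)$. Wick's formula gives
$$\operatorname{Cov}\big(B_n(\theta_1,\theta_2),B_n(\theta_3,\theta_4)\big)=\Big(\Gamma_{12}\Gamma_{34}+\frac{\Gamma_{13}\Gamma_{24}+\Gamma_{14}\Gamma_{23}}K\Big)^n-(\Gamma_{12}\Gamma_{34})^n.$$
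This vanishes unless the first pair can be matched to the second within distance $4h$. It is always $O(K^{-1})$, and it is $O(K^{-n})$ unless all four points are within $12h$ of one another.

Put $s=h^d(h^{nk/2}+h^{(k+d)/2})$. Integrating the covariance gives, for each fixed function $y$ with $|y|\le1$,
$$\mathbb E\Big(\int yZ\,d\mu\Big)^2\le Cs^2\mu(y\ne0),\qquad\mathbb EZ(\theta)^2\le Cs^2h^{-d}.$$

For $g$ of Hölder norm at most one, let $g_i=\sum_{c\in\mathcal N_i}g(c)\psi_c^2$. Then $\|g-g_j\|_\infty\le Ch^\beta$, and
$$g_{i+1}-g_i=\sum_{c\in\mathcal N_i,\ c'\in\mathcal N_{i+1}}\big(g(c')-g(c)\big)\psi_c^2\psi_{c'}^2.$$
This sum has $O(h_i^{-d})$ nonzero terms, with coefficients $O(h_i^\beta)$ and supports of mass $O(h_i^d)$. Therefore
$$h^{-d}\,\mathbb E\sup_g\Big|\int gZ\,d\mu\Big|\le Cj\big(h^{nk/2}+h^{(k+d)/2}\big)\max\{1,h^{\beta-d/2}\}.$$
The right side is summable in $j$ because $nk+2\beta>d$. So almost surely $\int gZ\,d\mu=o(h^d)$, for all Hölder $g$ and all our balls at once.

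Now suppose $\int gp_\theta^{\otimes n}d\mu=0$. Then $\mathcal Kg=0$ at every level, and (6) yields
$$\iint g(\theta)\Gamma^n(\theta,\theta')v(\theta')\,d\mu\,d\mu=o(h^d).$$
If $g\ne0$, choose the ball so that $g$ has one sign and is bounded away from zero on a neighborhood of it. By (2) and $\mathfrak A_2$, the integral then has magnitude at least $h^d/C$ for large $j$, a contradiction. ∎

### A.4. Proof of Lemma 4

We start from a function that satisfies finitely many of the required equations, and correct it one level at a time. Let $\mathcal T$ be the set of odd integers in $[1,m]$. Put $\rho_0=(d-nk)/2$, and fix $\rho_1$ with $\max\{\beta,\rho_0/2\}<\rho_1<\rho_0$. Below, $\|\cdot\|_1$ is the $L_1(\mu)$ norm, and constants do not depend on $J$.

**Features.** Let $v_1,\dots,v_N$ be a basis for the functions on $\Theta$ that are polynomials of degree at most $n$ in the linear coordinates of $\theta$. This space is finite-dimensional by $\mathfrak A_4$. Let $H_\gamma$ be the orthonormal multivariate Hermite polynomials. A *feature* is a function
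$$\chi=v_a\prod_{i\ge J}H_{\gamma_i}(u_i)$$
whose *degree* $\sum_i|\gamma_i|$ is at most $n$. Its *level* is the largest $i$ with $\gamma_i\ne0$, or $J-1$ if there is none. There are $O(h_j^{-nk})$ features of level at most $j$.

Each function $\theta\mapsto p_\theta(x_1)\cdots p_\theta(x_n)$ is a uniform limit of linear combinations of features. It therefore suffices to achieve $\int g^t\chi\,d\mu=0$ for all $\chi$ and all $t\in\mathcal T$. For coefficient arrays $w$, write
$$F_w=\sum_\chi w_\chi\chi,\qquad G_w[g]=\sum_{t\in\mathcal T}\sum_\chi w_{t,\chi}\,t\,g^{t-1}\chi .$$
We write $|w|$ for the Euclidean norm. The level and degree of $w$ refer to the features in its support.

**Step 1: the starting function.** Choose $N$ points at which the evaluation matrix of $v_1,\dots,v_N$ is invertible. By $\mathfrak A_2$, $\Theta$ has no isolated points. So there are $N|\mathcal T|+1$ Lipschitz functions with disjoint supports, each taking the values $1,\dots,|\mathcal T|$ as close as we wish to each chosen point.

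For any one of these functions $U$, evaluation at those nearby points and the Vandermonde determinant show that the $U^{t-1}v_a$ are linearly independent. The same then holds for every nonzero linear combination of the $U$'s, since it agrees with a nonzero multiple of some $U$ on that function's support.

The map sending a combination $g$ to $(\int g^tv_a\,d\mu)_{t,a}$ is odd. By the Borsuk–Ulam theorem it vanishes at some $g_*$ with $\|g_*\|_\infty=1$. Rescale the basis so that
$$\|G_w[g_*]\|_1\ge|w|\qquad\text{for }w\text{ of level }J-1.\tag{7}$$

Set $g_{J-2}=g_{J-1}=g_*$. For $j\ge J$ we construct $g_j=g_{j-1}+s_j$, depending only on levels at most $j$, with
$$\|s_j\|_\infty\le h_j^{\rho_1},\qquad\operatorname{Lip}(s_j)\le h_j^{\rho_1-1},\qquad\Big|\Big(\int g_j^t\chi\,d\mu\Big)_{t\in\mathcal T,\ \operatorname{level}\chi\le j}\Big|\le h_j^{\rho_0}.\tag{8}$$
This proves the lemma. The $\beta$-Hölder norms of the $s_j$ are $O(h_j^{\rho_1-\beta})$, hence summable. For large $J$ the limit is within $1/2$ of $g_*$, and all its required integrals vanish.

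Suppose then that (8) holds below stage $j$. In particular $\|g_{j-1}\|_\infty\le2$ and $\operatorname{Lip}(g_{j-1})\le C/h_j$.

**Step 2: a deviation bound.** Let $\mathbb E_i$ integrate over level $i$, with lower levels fixed. Let $\pi$ be a probability measure on $\{D(\theta,\theta')\le h_i\}$ with first marginal $\mu$. Let $Z$ be a vector-valued function of $(\theta,\theta',u_i(\theta),u_i(\theta'))$ with $\mathbb E_i|Z|^2\le V^2$ everywhere. Then
$$\mathbb E_i\sup_{|w|\le1}\Big|\int\big(|\langle w,Z\rangle|-\mathbb E_i|\langle w,Z\rangle|\big)\,d\pi\Big|\le CVh_i^{d/2},\tag{9}$$
and the same holds with $\langle w,Z\rangle$ in place of its absolute value.

To see this, partition the first coordinate into the Voronoi cells of $\mathcal N_i$, which have masses $O(h_i^d)$. By doubling, the cells can be colored with $O(1)$ colors so that cells of one color involve disjoint sets of Gaussians. By Jensen's inequality, the integral over each cell may be replaced by its mass times the value at an independent random point. Symmetrization and contraction (Ledoux & Talagrand, 1991) bound the contribution of each color by $CV(\sum\mathrm{mass}^2)^{1/2}\le CVh_i^{d/2}$.

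For the vector of features of level at most $i$, possibly with bounded multipliers, Lemma 1 gives $V\le i^Ch_i^{-nk/2}$. The right side of (9) is then at most $i^Ch_i^{\rho_0}$.

At stage $j$ we invoke (9) $O(j)$ times, each time through Markov's inequality with failure probability $j^{-4}$. Formally, the construction stops at the first failure, or at the first level violating the coordinate bound of Lemma 1. The Markov failures have total probability $O(J^{-2})$, which is summable in $J$. So almost surely the construction never stops when $J$ is large.

**Step 3: upper bounds.** Let $h'=h_jj^{-A'}$, with $A'$ chosen in Step 5. Let $Sy(\theta)$ be the $\mu$-average of $y$ with weights proportional to $(1-D(\theta,\cdot)/h')_+$. By $\mathfrak A_2$,
$$\|Sy\|_\infty\le\|y\|_\infty,\qquad\operatorname{Lip}(Sy)\le C\|y\|_\infty/h'.$$
Let $\pi$ be the law of $(\theta,\theta')$, where $\theta\sim\mu$ and $\theta'$ is drawn with these weights. Its second marginal is at least $\mu/C$. Write $\Delta F=F(\theta)-F(\theta')$. We claim that, for $w$ of level at most $j$,
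$$\|F_w\|_1+(h_j/h')\|\Delta F_w\|_{L_1(\pi)}\le j^A|w|,\tag{10}$$
where $A$ does not depend on $A'$.

Let $\Lambda_r$ be the best constant in (10) for degree at most $r$, so $\Lambda_0\le C$. If $w$ is supported on level exactly $i\ge J$, expand $F_w=\sum_{\gamma\ne0}F_{w_\gamma}H_\gamma(u_i)$. Each $w_\gamma$ has level below $i$ and degree at most $r-1$, and $\sum|w_\gamma|^2=|w|^2$. We have
$$\mathbb E_i\,H_\gamma(u_i(\theta))H_{\gamma'}(u_i(\theta'))=\Gamma_i(\theta,\theta')^{|\gamma|}I_{\{\gamma=\gamma'\}}.$$
With (2), this gives
$$\mathbb E_iF_w^2=\sum_\gamma F_{w_\gamma}^2,\qquad\mathbb E_i(\Delta F_w)^2\le2\sum_\gamma(\Delta F_{w_\gamma})^2+C(h'/h_j)^2\sum_\gamma F_{w_\gamma}(\theta)^2.$$

Apply the definition of $\Lambda_{r-1}$ to a standard Gaussian combination of the $w_\gamma$, and average. This gives $\|(\sum F_{w_\gamma}^2)^{1/2}\|_1\le C\Lambda_{r-1}|w|$, and the corresponding bound for differences with an extra factor $h'/h_j$.

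Now use (9) for the features and for their differences. For the differences, $V$ also gains a factor $h'/h_j$. Summing over levels yields $\Lambda_r\le Cj(\Lambda_{r-1}+j^C)$, which proves (10). By the product rule, it follows that
$$\|\Delta G_w[g_{j-1}]\|_{L_1(\pi)}\le Cj^{A-A'}|w|.\tag{11}$$

**Step 4: a lower bound.** We claim that there are constants $A_r$ such that, for $w$ of level at most $j$ and degree at most $r$,
$$\|G_w[g_{j-1}]\|_1\ge j^{-A_r}|w|.\tag{12}$$
We induct on $r$, treating all stages up to $j$ together.

Let $\epsilon_i=i^Ch_i^{\rho_1}$, with $C$ large enough to cover two errors for unit arrays. The first is the deviation (9) for $G_w[g_{i-1}]$ at stage $i$. The second is the cost of replacing $g_{i-1}$ by $g_{i-2}$ when $w$ has level below $i$, which is bounded by (8) and (10).

Features of level $i$ have $\mathbb E_i$-mean zero. Jensen's inequality therefore gives
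$$\|G_{w_{\le i}}[g_{i-1}]\|_1\ge\|G_{w_{\le i-1}}[g_{i-2}]\|_1-2\epsilon_i|w|.$$
Let $w_{(i)}$ be the part of $w$ of level exactly $i$. Since $\sum_{i\ge2}i^{-2}<1$, some $i\in[J-1,j]$ has $|w_{(i)}|\ge|w|/i$. Descending from $j$ to this $i$,
$$\|G_w[g_{j-1}]\|_1\ge\|G_{w_{\le i}}[g_{i-1}]\|_1-C\epsilon_i|w|.$$
If $i=J-1$, which is always the case when $r=0$, then (7) gives (12) with any $A_r\ge2$.

Otherwise expand $G_{w_{\le i}}[g_{i-1}]=\sum_\gamma G_{w_\gamma}[g_{i-1}]H_\gamma(u_i)$. By Gaussian hypercontractivity, a polynomial $Q$ of degree at most $n$ satisfies $\mathbb E|Q|\ge3^{-n}(\mathbb EQ^2)^{1/2}$. Minkowski's inequality and the induction hypothesis now give
$$\mathbb E_i\|G_{w_{\le i}}[g_{i-1}]\|_1\ge3^{-n}\Big(\sum_{\gamma\ne0}\|G_{w_\gamma}[g_{i-1}]\|_1^2\Big)^{1/2}\ge3^{-n}(i^{-A_{r-1}}-\epsilon_i)\,|w_{(i)}|.$$
Removing $\mathbb E_i$ costs another $\epsilon_i|w|$. Because $\epsilon_i$ decays exponentially, (12) follows for large $J$ with $A_r=A_{r-1}+2$.

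**Step 5: the correction.** Take $A'=A+A_n+1$. Given $w$ of level at most $j$, let $G=G_w[g_{j-1}]$ and $y=\operatorname{sign}G$. By (11) and (12),
$$\int G\,Sy\,d\mu=\int G(\theta)y(\theta')\,d\pi\ge\|G\|_1/C-\|\Delta G\|_{L_1(\pi)}\ge j^{-A_n-1}|w|.$$
This is a lower bound on the support function of the compact convex set
$$\Big\{\Big(\int t\,g_{j-1}^{t-1}\,\chi\,Sy\,d\mu\Big)_{t\in\mathcal T,\ \operatorname{level}\chi\le j}:\ \|y\|_\infty\le1\Big\}.$$
The set therefore contains the Euclidean ball of radius $j^{-A_n-1}$ about zero.

Consider the residual $\mathbf r=(\int g_{j-1}^t\chi\,d\mu)_{t,\chi}$ over features of level at most $j$. Its part below level $j$ has norm $O(h_j^{\rho_0})$, by (8) or Step 1. Its part at level $j$ has $\mathbb E_j$-mean zero, so it has norm at most $j^Ch_j^{\rho_0}$ by the linear version of (9).

Hence there is a function $y$ with $\|y\|_\infty\le j^Ch_j^{\rho_0}$ such that $s_j=Sy$ solves
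$$\Big(\int t\,g_{j-1}^{t-1}s_j\,\chi\,d\mu\Big)_{t,\chi}=-\mathbf r.$$
Among such $y$ choose the one of least $L_2(\mu)$ norm, so that the choice is measurable. The first two bounds in (8) hold because $\rho_1<\rho_0$.

The new residual consists only of the terms of $(g_{j-1}+s_j)^t$ that are at least quadratic in $s_j$. These are uniformly $O(h_j^{2\rho_1})$. By duality with (10), the new residual has norm at most $Cj^Ah_j^{2\rho_1}\le h_j^{\rho_0}$. This establishes (8) at stage $j$. ∎
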